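# Minimal Time Problem with $C^{1,1}$ Value Function and a Dense Set of Unsolvable States in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether regularity of the minimal time function on the whole complement of a closed target guarantees the existence of optimal solutions when the constant convex dynamics satisfies no rotundity condition. The answer is negative for $C^{1,1}$ regularity, even in Hilbert space. We construct a symmetric dynamics arbitrarily close to the unit ball and a $C^{1,1}$ target arbitrarily close to a half-space such that the minimal time function has a Lipschitz gradient everywhere outside the target, while a dense set of initial states has no projection. These states do not admit even a short optimal motion. In the opposite direction, we prove that in a reflexive space real analyticity of the minimal time function outside the target gives existence at every state, for any closed bounded convex dynamics containing the origin in its interior.

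**Keywords** Minimal time function · Minimal time projection · Distance function · Eikonal equation · Semiconvexity

**Mathematical Subject Classifications (2020)** 49J52 · 49J50 · 41A65 · 46B20 · 35F21

## 1 Introduction

We consider the *minimal time problem*

$$\text{minimize } s\ge 0 \ \text{ subject to } \ (x+sF)\cap C\neq\emptyset,\qquad x\in X. \tag{1.1}$$

Our *standing assumptions* are that $X$ is a real Banach space, the *target* $C\subset X$ is nonempty and closed, and the *dynamics* $F\subset X$ is closed, convex and bounded with $0\in\operatorname{int}F$. In terms of the Minkowski gauge $\rho_F$, the *minimal time function* and the *minimal time projection* are

$$T(x):=\inf_{y\in C}\rho_F(y-x),\qquad \Pi_C^F(x):=\{y\in C\mid \rho_F(y-x)=T(x)\}. \tag{1.2}$$

For symmetric $F$ these are the distance function and the metric projection in an equivalent norm.

In infinite dimensions the infimum in (1.2) need not be attained, and the standard way to prove attainment is to differentiate $T$. The objective of this paper is to determine whether this principle needs geometric assumptions on the dynamics:

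*Let $X$ be reflexive and let $T$ be Fréchet differentiable at every point outside $C$. Must every state have a projection?*

The answer is affirmative in the following known cases.

- If $F$ is the unit ball of a *Kadec* norm, then Fréchet subdifferentiability of $T$ at a point yields a nearest point; see Borwein and Giles [3], Borwein and Fitzpatrick [1], the survey [2], and the earlier work of Fitzpatrick [7].
- For general dynamics, Colombo, Goncharov and Mordukhovich [5, Theorem 3.3] obtain existence and uniqueness when the support function of $F$ is Fréchet differentiable at the negative of a subgradient of $T$. This is a *rotundity* condition on $F$.
- If $F$ is the unit ball of a *smooth* norm, then differentiability of $T$ everywhere outside $C$ makes $C$ convex by Vlasov's theorem [16], and existence follows from reflexivity.

For the Hilbert norm, continuous differentiability of $T$ in a tube around the target also gives unique projections in that tube [4, 15].

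Without the Kadec property there are targets for which a whole open set of states has no projection [11]. Example 3.5 of [5] shows that $T$ may even be affine near an unsolvable state. These results do not provide regularity of $T$ all the way to the target, so they leave the question above unanswered. Global regularity is much more restrictive, because it supplies an optimal feedback at every state outside $C$.

Our main result, Theorem 5.1, gives a *negative* answer in Hilbert space. The dynamics is symmetric and arbitrarily close to the unit ball, the target is a $C^{1,1}$ perturbation of a half-space, and $T$ agrees outside $C$ with a function whose gradient is globally Lipschitz. Nevertheless $\Pi_C^F(x)=\emptyset$ on a dense subset of $X\setminus C$. In fact, $T$ is a classical solution of the eikonal equation with no characteristic issuing from any of these states. We know of no earlier example in a reflexive space, even with one unsolvable state and with $T$ only Fréchet subdifferentiable everywhere. The converse implication, from existence and uniqueness everywhere to differentiability, fails by the recent construction of nonconvex Chebyshev sets [14].

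We also show that sufficiently strong regularity *does* replace rotundity. By Theorem 6.1, if $X$ is reflexive and $T$ is real analytic outside $C$, then every state has a projection, whatever the dynamics. The intermediate classes from $C^2$ to $C^\infty$ are not settled here.

Several known ideas enter the construction. The contraction used in Section 3 is a version of the classical contraction of an infinite-dimensional sphere, and its coordinates are $\ell_2$-valued partitions of unity of the kind associated with Yu's property A [17]. The induction in Section 4 was suggested by the relation between decision trees and collapsibility [10]. The smoothing is that of Moreau and Lasry–Lions [12]. The passage from one bad state to a dense set resembles the product constructions used against Peano's theorem [9].

The paper is organized as follows. Section 2 collects the preliminaries. Section 3 constructs the set of velocities, and Section 4 constructs a smooth solution of the associated Hamilton–Jacobi equation with no characteristic from the origin. Section 5 contains the main theorem. Section 6 proves existence for analytic minimal time functions.

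## 2 Basic Definitions and Preliminaries

We write $\mathbb B$ for the closed unit ball, $\sigma_F$ for the support function of $F$, and

$$\mathfrak J_F(x^*):=\{v\in F\mid\langle x^*,v\rangle=\sigma_F(x^*)\}$$

for the duality mapping. See [13] for Fréchet subgradients and lower regularity. Subadditivity of the gauge gives

$$T(x)\le T(y)+\rho_F(y-x),\qquad x,y\in X. \tag{2.1}$$

We call $v\in F$ an *optimal velocity* at $x\notin C$ if

$$T(x+sv)=T(x)-s\quad\text{for some } s>0. \tag{2.2}$$

By (2.1), the equality then holds for all smaller $s>0$. If $y\in\Pi_C^F(x)$, then $(y-x)/T(x)$ is an optimal velocity at $x$.

We use *Ekeland's principle* [6] in the following form. If $f$ is continuous and bounded below on a complete metric space with metric $d$, then for every point $x$ and every $\theta>0$ there is $z$ such that

$$f(z)+\theta d(z,x)\le f(x),\qquad f(z')>f(z)-\theta d(z',z)\ \text{ for all } z'\ne z. \tag{2.3}$$

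On a Hilbert space, let $\mathcal S$ be the class of Lipschitz functions $f$ that are *semiconvex*, i.e., $f+c\|\cdot\|^2$ is convex for some $c$. A Lipschitz function belongs to $\mathcal S$ if and only if there is $c$ such that each $x$ admits a vector $p$ with

$$f(x+h)\ge f(x)+\langle p,h\rangle-c\|h\|^2\quad\text{for all } h.$$

A *cutoff* is a nondecreasing $C^\infty$ function on $\mathbb R$ that is constant near $-\infty$ and near $+\infty$. The last inequality shows that $\mathcal S$ is closed under:

- sums, finite maxima, and products of bounded nonnegative functions;
- compositions $\chi\circ f$ with a cutoff $\chi$;
- compositions $f\circ\Psi$ with a map $\Psi$ whose derivative is bounded and Lipschitz.

A function that coincides near each point with one of two fixed members of $\mathcal S$ also belongs to $\mathcal S$, since convexity and Lipschitz bounds are local along lines. For $f\in\mathcal S$, the directional derivative $f'(x;v)$ exists and is continuous and sublinear in $v$.

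Finally, let $f\in\mathcal S$ be $M$-Lipschitz and consider its *Moreau envelope*

$$f_\mu(x):=\min_z\Big\{f(z)+\frac{\|z-x\|^2}{2\mu}\Big\}.$$

The following standard facts hold for all small $\mu>0$, and for all $\mu>0$ if $f$ is convex; cf. [12]. The minimizer $\hat x$ is unique, $f_\mu$ has a bounded Lipschitz gradient, and

$$\|\hat x-x\|\le\mu M,\qquad f-\mu M^2\le f_\mu\le f,\qquad \langle\nabla f_\mu(x),v\rangle\le f'(\hat x;v)\ \text{ for all } v. \tag{2.4}$$

## 3 Velocities via Iterated Cones

In this section we construct a decreasing sequence of sets of velocities. Each set can be contracted to a point inside the preceding one, although the sequence has empty intersection. Moreover, each velocity is detected by linear functionals that vanish *exactly* on all distant velocities.

**Proposition 3.1 (localized and contractible sets of velocities).** *There are a separable Hilbert space $(E,|\cdot|)$, a linear functional $\tau$ of norm one, and nonempty sets $S=S_1\supset S_2\supset\cdots$ in $E$ such that $\tau(a)=1$, $|a|\le2$ and $|a-b|\le1$ for $a,b\in S$, and the following hold with $P:=\mathbb R_+\overline{\operatorname{co}}\,S$.*

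**(i)** *For every $\rho>0$ there is a bounded family $\{\phi_a\}_{a\in S}\subset E$ such that, for $a,b\in S$,*

$$0\le\langle\phi_a,b\rangle\le1,\qquad\langle\phi_a,a\rangle=1,\qquad\langle\phi_a,b\rangle=0\ \text{ if } |a-b|>\rho. \tag{3.1}$$

**(ii)** *For every $m$ and $\delta>0$ there are sets $A_0,\dots,A_D\subset S_m$, with $A_0$ a singleton and $A_D=S_{m+1}$, and nonexpansive maps $R_j\colon A_j\to A_{j-1}$ such that $|R_ja-a|\le\delta$ for all $a\in A_j$.*

**(iii)** *If $w\in E$ and $\operatorname{dist}(w;2S_m-P)\to0$ as $m\to\infty$, then $\tau(w)\le0$.*

**Proof.** For integers $N\ge2$ and $0\le i\le N$, and for $\sigma\in[0,1]$, put

$$\theta_i^N(\sigma):=\begin{cases}\cos\big(\tfrac\pi2(N\sigma-i)\big)&\text{if } |N\sigma-i|<1,\\ 0&\text{otherwise.}\end{cases}$$

Then $\theta^N(\sigma)$ is a nonnegative unit vector in $\mathbb R^{N+1}$ and is $2N$-Lipschitz in $\sigma$. It is the first basis vector at $\sigma=0$ and the last one at $\sigma=1$.

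Let $\Sigma$ be the set of sequences $\xi\in[0,1]^{\mathbb N}$ that are eventually equal to $1$. For $k\ge1$, let $I_k$ be the set of finite words $(i_1,\dots,i_n)$ of integers with $0\le i_m<2^{km}$ for $m<n$ and $i_n=2^{kn}$. Define $f_k(\xi)\in\ell_2(I_k)$ by

$$f_k(\xi)(i_1,\dots,i_n):=\prod_{m=1}^n\theta_{i_m}^{2^{km}}(\xi_m).$$

Let $f_k^m(\xi)$ be the analogous vector for words that start at position $m$. Then $f_k=f_k^1$ and

$$f_k^m(\xi)=\theta_N^N(\xi_m)\oplus\bigoplus_{i<N}\theta_i^N(\xi_m)f_k^{m+1}(\xi),\qquad N=2^{km}. \tag{3.2}$$

Backward induction shows that all these vectors are nonnegative and have norm one. By (3.2), $f_k$ is Lipschitz in $\xi_m$ with constant $2\cdot2^{km}$, and it does not depend on the entries that follow an entry equal to $1$.

Let $E:=\mathbb R\oplus\bigoplus_k\ell_2(I_k)$, let $\tau$ be the first coordinate, and set

$$a(\xi):=\big(1,(4^{-k}f_k(\xi))_{k\ge1}\big),\qquad S_m:=\{a(\xi)\mid\xi\in\Sigma,\ \xi_1=\dots=\xi_{m-1}=0\}.$$

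The asserted norm bounds are immediate.

To prove (i), fix $l$ with $5\cdot2^{-l}\le\rho$. Let $\phi_{a(\xi)}$ be the vector $4^lf_l(\xi)$ placed in the summand $\ell_2(I_l)$. Then

$$\langle\phi_{a(\xi)},a(\xi')\rangle=\langle f_l(\xi),f_l(\xi')\rangle,$$

which gives the first two assertions of (3.1). If this number is nonzero, some word $(i_1,\dots,i_n)$ lies in both supports. Put $\zeta_m:=2^{-lm}i_m$ for $m\le n$ and $\zeta_m:=1$ for $m>n$. Then $\zeta_n=1$ and $|\xi_m-\zeta_m|\le2^{-lm}$ for $m\le n$. Changing the first $n$ entries of $\xi$ one at a time, we obtain for $k<l$

$$|f_k(\xi)-f_k(\zeta)|\le\sum_{m\ge1}2\cdot2^{(k-l)m}\le4\cdot2^{k-l}.$$

The final bound is trivial for $k\ge l$, and it holds for $\xi'$ as well. Hence

$$|a(\xi)-a(\xi')|^2\le\sum_k16^{-k}\cdot64\cdot4^{k-l}\le25\cdot4^{-l}\le\rho^2.$$

To prove (ii), let $A_j$ consist of all $a(\xi)$ with $\xi_1=\dots=\xi_{m-1}=0$ and $\xi_m=1-j/D$, and let $R_j$ increase $\xi_m$ by $1/D$. If $\xi$ and $\xi'$ both begin with the $m$ entries $(0,\dots,0,\sigma)$, then (3.2) gives

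$$|f_k(\xi)-f_k(\xi')|^2=\big(1-\theta_N^N(\sigma)^2\big)\,|f_k^{m+1}(\xi)-f_k^{m+1}(\xi')|^2,\qquad N=2^{km}.$$

This expression is nonincreasing in $\sigma$ and vanishes at $\sigma=1$. Thus $R_j$ is well defined and nonexpansive, and $A_0$ is a singleton. Moreover,

$$|R_ja-a|^2\le\sum_k16^{-k}\min\{4,\ 4^{km+1}D^{-2}\},$$

which tends to zero as $D\to\infty$.

To prove (iii), take the functionals $\phi_a$ corresponding to $l=1$. The functional $\tau-\phi_a$ is nonnegative on $P$, vanishes at $a$, and has norm at most $5$. Therefore

$$\tau(w)\le\langle\phi_a,w\rangle+5\operatorname{dist}(w;2a-P).$$

For $a\in S_m$, the vector $\phi_a$ has norm $4$ and is supported on words of length at least $m$. Hence $\sup_{a\in S_m}|\langle\phi_a,w\rangle|\to0$, and (iii) follows. △

The next consequence of (3.1) holds uniformly on the whole unbounded cone $P$.

**Corollary 3.2 (approximate splitting of a velocity).** *Let $\{\phi_a\}$ satisfy (3.1). If $a\in S$, $\nu\in P$ and $\lambda\ge\max\{0,\langle\phi_a,2a-\nu\rangle\}$, then*

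$$\operatorname{dist}(2a-\nu;\lambda a-P)\le2\rho. \tag{3.3}$$

**Proof.** For $b\in S$ and $d:=\langle\phi_a,b\rangle$ we have $b-da=(1-d)b+d(b-a)$, so $\operatorname{dist}(b-da;P)\le\rho d$. Sublinearity and continuity give

$$\operatorname{dist}(\nu'-\langle\phi_a,\nu'\rangle a;P)\le\rho\langle\phi_a,\nu'\rangle\quad\text{for all }\nu'\in P.$$

Put $\sigma:=\max\{0,2-\lambda\}$, so that $\sigma\le\min\{2,\langle\phi_a,\nu\rangle\}$. Apply the last estimate to $\nu'=\theta\nu$, with $\theta\in[0,1]$ chosen so that $\langle\phi_a,\nu'\rangle=\sigma$. This gives $\operatorname{dist}(\nu-\sigma a;P)\le2\rho$. Since $2-\sigma\le\lambda$, we obtain (3.3). △

## 4 Smooth Solutions without Characteristics via Barriers

Let $Z$ be the Hilbert space of sequences $x=(x_0,x_1,\dots)$ in $E$ with

$$\|x\|^2:=\sum_{j\ge0}2^{-j}|x_j|^2<\infty.$$

Put $\tau(x):=\tau(x_0)$, which is again a functional of norm one. Let $\pi_n$ be the orthogonal projection that replaces the entries of index greater than $n$ by zero. For $w\in E$, let $w^{[n]}$ have the entries $0,\dots,n$ equal to $w$ and the others equal to zero, so that $\|w^{[n]}\|\le2|w|$. Define

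$$K:=\overline{\operatorname{co}}\{a^{[j]}\mid a\in S,\ j\ge0\},\qquad K_n:=\overline{\operatorname{co}}\{a^{[j]}\mid a\in S,\ j\le n\},\qquad P_n:=\mathbb R_+K_n.$$

We have $\tau(v)=1$ and $\|v\|\le4$ on $K$. Also $\pi_nK\subset K_n\subset K$, and $P_n$ is a closed convex cone. For nonempty $A\subset S$ put

$$d_n(x,A):=\inf_{a\in A}\operatorname{dist}(\pi_nx;\,2a^{[n]}-P_n).$$

This function is $1$-Lipschitz in $x$ and vanishes at $x=0$. It is nondecreasing in $n$ and nonincreasing in $A$.

A *barrier of order $n$* is a function $u\colon Z\to[0,1]$ of class $\mathcal S$ such that $u=u\circ\pi_n$ and, whenever $\tau(x)<3/2$,

$$u'(x;-v)\le0\quad\text{for all } v\in K, \tag{4.1}$$

$$u'(x;v)\le0\quad\text{for some } v\in K_n. \tag{4.2}$$

It suffices to verify (4.1) for the generators $v=b^{[j]}$, $b\in S$. Both conditions hold automatically where $u(x)=1$. We say that $u$ *admits $A$ with radius $r>0$* if $u(x)=0$ whenever $d_n(x,A)\le r$.

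**Lemma 4.1 (barrier for one velocity).** *Let $a\in S$, $n\ge0$ and $0<\delta<1/2$. There is a barrier $u$ of order $n$ that admits $\{a\}$ and satisfies $d_n(x,\{a\})\le\delta$ whenever $u(x)<1$.*

**Proof.** The function

$$d_n(x,\{a\})=\min\{\|z-2a^{[n]}\|\mid z\in\pi_nx+P_n\}$$

is convex, Lipschitz, and nondecreasing along $K$. Compose it with a cutoff equal to $0$ below $\delta/2$ and to $1$ above $\delta$. Only (4.2) needs checking. If $u(x)<1$ and $\tau(x)<3/2$, the minimizer $z$ satisfies $\tau(z)>3/2$. Hence $z=\pi_nx+sv$ with $s>0$ and $v\in K_n$. The point $z$ remains feasible when $x$ moves slightly along $v$, which gives (4.2). △

The next result is the main step. It passes from a barrier admitting $A'$ to a barrier admitting any set that maps nonexpansively into $A'$. The new coordinate $x_{n+1}$ is unaffected by velocities in $K_n$. We use it to decide whether to follow the old barrier or to aim at a new terminal point.

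**Proposition 4.2 (extension of barriers).** *Let $A,A'\subset S$ be nonempty, let $\delta>0$, and let $R\colon A\to A'$ be nonexpansive with $|Ra-a|\le\delta$ on $A$. If a barrier $u$ of order $n$ admits $A'$, then there is a barrier $\widetilde u$ of order $n+1$ that admits $A$ and satisfies*

$$\widetilde u(x)<1\ \Longrightarrow\ \big[\,u(x)<1\ \text{ or }\ d_n(x,A')\le7\delta\,\big]. \tag{4.3}$$

**Proof.** Let $u$ admit $A'$ with radius $r$. Put

$$c:=\tfrac1{20}\min\{r,\delta,1\},\qquad\rho:=c/50.$$

Choose $\{\phi_a\}$ as in (3.1), with $|\phi_a|\le M$, and set $\kappa:=\rho/M$. Throughout the proof we write $y:=\pi_nx$ and $w:=x_{n+1}$.

*Step 1: auxiliary functions.* The nonempty closed set

$$\Omega:=\{w\in E\mid\operatorname{dist}(w;2A-P)\ge\kappa\}$$

satisfies $\Omega+P\subset\Omega$. Hence the functions

$$\psi(w):=\max\{0,\ 1-4\kappa^{-2}\operatorname{dist}(w;\Omega)^2\},\qquad\Phi(w):=\sup_{a\in A}\langle\phi_a,w\rangle$$

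are nondecreasing along $P$. Both belong to $\mathcal S$, and $\Phi$ is convex and $M$-Lipschitz. Let $\Lambda$ be the Moreau envelope of $\Phi$ with $\mu=\rho/M^2$, so that $\Phi-\rho\le\Lambda\le\Phi$.

Take a cutoff $\gamma$ equal to $-9$ on $(-\infty,\rho]$ and to $0$ on $[c,\infty)$. Define

$$z_a(\lambda):=\big(\lambda a+(2-\lambda)Ra\big)^{[n]},\qquad G(z,\lambda,w):=\sup_{a\in A}\Big\{\|z-z_a(\lambda)\|+\gamma(\langle\phi_a,w\rangle)\Big\},$$

$$V(x):=\min_{z\in y+P_n}G\big(z,\Lambda(w),w\big)+8\rho\Lambda(w). \tag{4.4}$$

The minimum exists because $G$ is continuous, convex and coercive in $z$. The function $G$ is Lipschitz, and it becomes jointly convex in $(z,\lambda,w)$ after a multiple of $|w|^2$ is added. Minimization over $z\in y+P_n$ preserves both properties. Since $\nabla\Lambda$ is bounded and Lipschitz, we conclude that $V\in\mathcal S$.

*Step 2: localization.* Consider the open set

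$$\mathcal O:=\{x\in Z\mid w\notin\Omega,\ \Phi(w)>c\}.$$

For $x\in\mathcal O$, take any representation

$$w=2a_0-\nu+h,\qquad a_0\in A,\quad\nu\in P,\quad|h|<\kappa. \tag{4.5}$$

By (3.1),

$$\Phi(w)\le2+\rho,\qquad\langle\phi_a,w\rangle\le\rho\ \text{ if } |a-a_0|>\rho. \tag{4.6}$$

In particular, $\lambda:=\Lambda(w)$ lies in $(0,3)$. For such $\lambda$, nonexpansiveness of $R$ gives

$$\|z_a(\lambda)-z_{a_0}(\lambda)\|\le8|a-a_0|\le8.$$

Each term of $G$ with $|a-a_0|>\rho$ is therefore at most $\|z-z_{a_0}(\lambda)\|-1$. On the other hand, $\Phi(w)>c$ provides some $a$ with $|a-a_0|\le\rho$ whose $\gamma$-term vanishes. Consequently *the supremum in $G$ may be restricted to $|a-a_0|\le\rho$*, and

$$\big|G(z,\lambda,w)-\|z-z_{a_0}(\lambda)\|\big|\le8\rho,\qquad\big|V(x)-\operatorname{dist}(y;z_{a_0}(\lambda)-P_n)\big|\le32\rho. \tag{4.7}$$

For $b\in S$ put $d:=\langle\nabla\Lambda(w),b\rangle$. We claim that

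$$0\le d\le1,\qquad d=0\ \text{ if } |b-a_0|>2\rho. \tag{4.8}$$

The first assertion follows from (2.4) and (3.1). For the second, let $\hat w$ be the minimizer defining $\Lambda(w)$, so that $|\hat w-w|\le\rho/M$. Then $\Phi(\hat w)>c-\rho>2\rho$, while $\langle\phi_a,\hat w\rangle\le2\rho$ for $|a-a_0|>\rho$. Near $\hat w$, only indices with $|a-a_0|\le\rho$ therefore contribute to $\Phi$. If $|b-a_0|>2\rho$, all the corresponding functionals annihilate $b$. Thus $\Phi'(\hat w;\pm b)=0$, and (2.4) gives $d=0$.

*Step 3: $V$ satisfies (4.1) on $\mathcal O$.* For $v=b^{[j]}$ with $j\le n$, replacing $x$ by $x-sv$ leaves $w$ fixed and enlarges the feasible set in (4.4).

Now let $j>n$. The same replacement changes $y$ to $y-sb^{[n]}$, changes $w$ to $w-sb$, and changes $\Lambda(w)$ to $\lambda-sd+o(s)$. For small $s>0$ the new point lies in $\mathcal O$ and has a representation (4.5) with the same $a_0$. Let $z$ be a minimizer in (4.4) at $x$, and put

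$$z_s:=z+sd\,(Ra_0-b)^{[n]}.$$

This point is feasible at $x-sv$, because

$$z_s-(y-sb^{[n]})=(z-y)+s(1-d)b^{[n]}+sd\,(Ra_0)^{[n]}\in P_n.$$

For $|a-a_0|\le\rho$ we have

$$z_s-z_a(\lambda-sd)=z-z_a(\lambda)+sd\,(Ra_0-Ra+a-b)^{[n]}.$$

By (4.8), the last term has norm at most $8\rho sd$. The $\gamma$-terms do not increase when $w$ is replaced by $w-sb$. Hence

$$V(x-sv)\le G(z,\lambda,w)+8\rho sd+8\rho(\lambda-sd)+o(s)=V(x)+o(s).$$

*Step 4: $V$ satisfies (4.2) if $x\in\mathcal O$, $V(x)\le3c$ and $\tau(x)<3/2$.* By (4.7), a minimizer $z$ in (4.4) satisfies

$$\|z-z_{a_0}(\lambda)\|\le3c+8\rho<1/2.$$

Since $\tau(z_{a_0}(\lambda))=2$, we get $\tau(z)>\tau(y)$. Thus $z=y+sv$ with $s>0$ and $v\in K_n$. Moving $x$ slightly along $v$ leaves $w$ fixed and $z$ feasible, so $V'(x;v)\le0$.

*Step 5: definition of the new barrier.* Take a cutoff $\chi$ equal to $0$ on $(-\infty,2c]$ and to $1$ on $[3c,\infty)$. Put

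$$g(x):=\max\big\{\psi(w),\ \chi(\Phi(w))\,\chi(V(x))\big\},$$

$$\widetilde u(x):=\begin{cases}\max\{g(x),u(x)\}&\text{if }\Phi(w)<4c,\\ g(x)&\text{if }\Phi(w)>3c.\end{cases} \tag{4.9}$$

If $x\in\mathcal O$ and $V(x)\le3c$, then (4.7) yields

$$d_n(x,A')\le3c+32\rho+\|z_{a_0}(\lambda)-2(Ra_0)^{[n]}\|\le4c+2\lambda|a_0-Ra_0|. \tag{4.10}$$

If also $\Phi(w)<4c$, the right-hand side is at most $12c<r$. Therefore

$$\big[\,x\in\mathcal O,\ \ V(x)\le3c,\ \ \Phi(w)<4c\,\big]\ \Longrightarrow\ u=0\ \text{ near } x. \tag{4.11}$$

On the overlap $3c<\Phi(w)<4c$, either $g(x)=1$ or the hypotheses of (4.11) hold. So the two formulas in (4.9) agree there. It follows that $\widetilde u\in\mathcal S$, $0\le\widetilde u\le1$, and $\widetilde u=\widetilde u\circ\pi_{n+1}$.

To check (4.1) and (4.2), let $\tau(x)<3/2$ and $\widetilde u(x)<1$. Then $w\notin\Omega$, and there are two cases.

- Suppose that $\Phi(w)>c$ and $V(x)\le3c$. Then $\widetilde u=g$ near $x$, by (4.9) and (4.11). Both conditions follow from Steps 3 and 4, since $\psi$ and $\Phi$ are nondecreasing along $P$ and velocities in $K_n$ do not move $w$.
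- Suppose that $\Phi(w)\le c$ or $V(x)>3c$. Then $g=\max\{\psi(w),\chi(\Phi(w))\}$ near $x$. This function depends only on $w$ and is nondecreasing along $P$. Both conditions now follow from those for $u$, whose velocity in (4.2) lies in $K_n$ and does not move $w$.

Thus $\widetilde u$ is a barrier of order $n+1$.

Next let $\widetilde u(x)<1$. If $\Phi(w)<4c$, then $u(x)<1$. Otherwise $x\in\mathcal O$ and $V(x)<3c$, so (4.10) gives $d_n(x,A')\le4c+6\delta\le7\delta$. This proves (4.3).

*Step 6: $\widetilde u$ admits $A$.* There is $\widetilde r>0$ such that $d_{n+1}(x,A)\le\widetilde r$ gives a representation

$$\pi_{n+1}x=2a_0^{[n+1]}-q+h,\qquad a_0\in A,\quad q\in P_{n+1},\quad\|h\|\le\rho,\quad|h_{n+1}|\le\kappa/2.$$

Put $\nu:=q_{n+1}$. Checking on the generators of $P_{n+1}$ shows that $\nu\in P$ and $\pi_nq-\nu^{[n]}\in P_n$. In particular $w=2a_0-\nu+h_{n+1}$, so $\psi(w)=0$.

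Corollary 3.2 applies with $\lambda^*:=\max\{\Phi(w),0\}+\rho$, and it gives

$$\operatorname{dist}(y;\lambda^*a_0^{[n]}-P_n)\le5\rho. \tag{4.12}$$

If $\Phi(w)<4c$, then

$$d_n(x,A')\le\operatorname{dist}(y;-P_n)\le5\rho+4\lambda^*\le17c<r,$$

and so $u(x)=0$.

It remains to show that $g(x)=0$, which is clear if $\Phi(w)\le c$. Otherwise $x\in\mathcal O$, and $\lambda=\Lambda(w)$ satisfies $0\le\lambda^*-\lambda\le2\rho$ and $\lambda\le2+\rho$. The identity

$$\lambda^*a_0^{[n]}=z_{a_0}(\lambda)+(\lambda^*-\lambda)a_0^{[n]}-(2-\lambda)(Ra_0)^{[n]}$$

and (4.12) give $\operatorname{dist}(y;z_{a_0}(\lambda)-P_n)\le5\rho+8\rho+4\rho$. By (4.7), $V(x)\le49\rho<2c$. Hence $g(x)=0$, and therefore $\widetilde u(x)=0$. △

We now apply this proposition along the contractions of Section 3 and superpose the resulting barriers.

**Theorem 4.3 (classical solution with no characteristic from the origin).** *There is a bounded function $u\colon Z\to[0,\infty)$ with bounded Lipschitz gradient such that*

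$$\min_{v\in K}\langle\nabla u(x),v\rangle=0\quad\text{whenever }\tau(x)\le1, \tag{4.13}$$

$$u(0)=0,\qquad u(x)>0\quad\text{whenever }\tau(x)>0. \tag{4.14}$$

**Proof.** Put $n_0:=0$. We construct inductively barriers $u_m$ of orders $n_m\ge n_{m-1}$ such that $u_m$ admits $S_{m+1}$ with some radius $r_m$, and

$$u_m(x)<1\ \Longrightarrow\ d_{n_{m-1}}(x,S_m)\le\eta_m:=\tfrac12\min\{2^{-m},r_1,\dots,r_{m-1}\}. \tag{4.15}$$

To obtain $u_m$, apply Proposition 3.1(ii) with $\delta=\eta_m/7$. Start with the barrier of order $n_{m-1}$ given by Lemma 4.1 for $A_0$, and apply Proposition 4.2 successively to $R_1,\dots,R_D$. Since every $A_j$ lies in $S_m$ and $d_n$ is nondecreasing in $n$, property (4.3) gives (4.15).

Let $\bar u_m$ be a Moreau envelope of $u_m$, with parameter so small that (2.4) holds and $\|\hat x-x\|\le\eta_m\le1/4$. Then $0\le\bar u_m\le u_m\le1$. If $\tau(x)\le1$, then $\tau(\hat x)<3/2$, so (2.4), (4.1) and (4.2) show that $\bar u_m$ satisfies (4.13).

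Since $u_m(\hat x)\le\bar u_m(x)$, we also have

$$\bar u_m(x)<1\ \Longrightarrow\ d_{n_{m-1}}(x,S_m)\le2\eta_m. \tag{4.16}$$

For $k<m$, the conclusion of (4.16) implies $d_{n_k}(x,S_{k+1})\le r_k$, and hence $\bar u_k(x)=0$. Thus at each point at most one of the numbers $\bar u_m(x)$ lies in $(0,1)$. In particular, *at most one of the gradients $\nabla\bar u_m(x)$ is nonzero*.

Put $u:=\sum_mc_m\bar u_m$. Choose $c_m>0$ so small that the bounds of the summands, the bounds of their gradients, and the Lipschitz constants of their gradients are all summable. Then $u$ has the stated regularity and satisfies (4.13). We have $u(0)=0$ because $d_n(0,A)=0$. If $u(x)=0$, then (4.16) gives

$$\operatorname{dist}(x_0;2S_m-P)=d_0(x,S_m)\to0,$$

and Proposition 3.1(iii) yields $\tau(x)\le0$. △

## 5 Nonexistence of Minimal Time Projection for Smooth Minimal Time Function

We now convert Theorem 4.3 into a minimal time problem. Countably many independent copies of $u$ produce a dense set of unsolvable states.

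**Theorem 5.1 ($C^{1,1}$ minimal time function with a dense set of unsolvable states).** *Let $X$ be a separable infinite-dimensional Hilbert space, and let $0<\varepsilon\le1/2$. There are a symmetric closed convex set $F$ with*

$$(1-\varepsilon)\mathbb B\subset F\subset(1+\varepsilon)\mathbb B,$$

*a unit vector $e$, and a function $U\colon X\to[0,\varepsilon]$ whose gradient is bounded by $\varepsilon$ and is $\varepsilon$-Lipschitz, such that the following hold for the target*

$$C:=\{x\in X\mid\langle e,x\rangle\ge1+U(x)\}.$$

**(i)** *$T(x)=1-\langle e,x\rangle+U(x)$ for all $x\notin C$.*

**(ii)** *There is a dense subset of $X\setminus C$ at whose points no optimal velocity exists. In particular, $\Pi_C^F(x)=\emptyset$ on this subset.*

**Proof.** Write $Z=\mathbb R\oplus Y$, where $Y=\ker\tau$ and the first coordinate is $\tau$. Then $K=\{1\}\times L$ with $L$ closed, convex, and bounded by $4$. Identify $X$ with $\mathbb R\oplus\ell_2(Y)$, write its elements as $x=(t,y_1,y_2,\dots)$, and let $e:=(1,0,0,\dots)$.

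Let $(t_i)$ be a dense sequence in $\mathbb R$. Put $\alpha_i:=2^{-i}\varepsilon/4$ and $\ell_i:=2+|t_i|$. With $u$ from Theorem 4.3, define

$$\mathbf K:=\{1\}\times\prod_{i\ge1}\alpha_iL,\qquad U(x):=\sum_{i\ge1}\beta_i\,u\Big(\frac{t-t_i}{\ell_i},\frac{y_i}{\alpha_i\ell_i}\Big), \tag{5.1}$$

where the numbers $\beta_i>0$ are so small that $U$ satisfies the stated bounds. Let

$$F:=\operatorname{co}\big(\mathbf K\cup(-\mathbf K)\cup(1-\varepsilon)\mathbb B\big).$$

This set is weakly compact, being the convex hull of three weakly compact convex sets. It is symmetric and satisfies the stated inclusions.

Let $t\le2$. The first argument of every summand in (5.1) is then at most $1$. By (4.13), each summand has nonnegative derivative along every $v\in\mathbf K$. The components of $v$ can be chosen independently so that all these derivatives vanish. For $f(x):=1-t+U(x)$ we therefore have

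$$\max_{v\in\mathbf K}\langle-\nabla f(x),v\rangle=1.$$

The functional $-\nabla f(x)=e-\nabla U(x)$ is at most $-1+\varepsilon(1+\varepsilon)$ on $-\mathbf K$, and at most $1-\varepsilon^2$ on $(1-\varepsilon)\mathbb B$. Hence

$$\sigma_F(-\nabla f(x))=1,\qquad\mathfrak J_F(-\nabla f(x))\subset\mathbf K\qquad\text{whenever } t\le2. \tag{5.2}$$

This region contains $\{f\ge0\}$, and $C=\{f\le0\}$.

To prove (i), fix $x\notin C$. Given $z\in C$, apply (5.2) along the segment from $x$ to $z$, up to its first point in $C$. This gives $f(x)\le\rho_F(z-x)$, so $f(x)\le T(x)$.

For the reverse inequality, apply (2.3) to $\max\{f,0\}$ with the norm $\rho_F$ and $0<\theta<1$. If the resulting point $z$ were outside $C$, we would have $\sigma_F(-\nabla f(z))\le\theta$, contrary to (5.2). Thus $z\in C$ and $\theta T(x)\le f(x)$. Letting $\theta\uparrow1$ proves (i).

To prove (ii), consider

$$N:=\bigcup_{i\ge1}\{x\in X\mid t=t_i,\ y_i=0\}.$$

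This set is dense in $X$, because every open interval contains $t_i$ for infinitely many $i$ and because $y_i\to0$ for each $x$. Hence $N\setminus C$ is dense in the open set $X\setminus C$.

Let $x\in N\setminus C$, say $t=t_i$ and $y_i=0$. Suppose that $v$ is an optimal velocity at $x$. By (i),

$$f(x+sv)=f(x)-s\quad\text{for all small } s>0.$$

Thus $v\in\mathfrak J_F(-\nabla f(x))\subset\mathbf K$, and so $U(x+sv)=U(x)$ for such $s$. No summand in (5.1) decreases along this segment. By (4.14), however, the $i$-th summand is zero at $x$ and positive at $x+sv$. This contradiction proves (ii). △

**Corollary 5.2 (smooth distance function of a nonproximinal set).** *Suppose that a Banach space $X$ admits a bounded linear surjection onto $\ell_2$, as do all infinite-dimensional Hilbert spaces and the spaces $L_p[0,1]$, $1<p<\infty$. Then there are an equivalent norm on $X$ and a nonempty proper closed set $C$ such that the distance function has a Lipschitz derivative on $X\setminus C$, while the points with no nearest point in $C$ are dense in $X\setminus C$.*

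**Proof.** Let $Q\colon X\to\ell_2$ be the surjection, and let $F_0$, $C_0$, $T_0$ be given by Theorem 5.1. By the open mapping theorem, $F:=Q^{-1}(F_0)\cap r\mathbb B$ satisfies $Q(F)=F_0$ for large $r$. Put $C:=Q^{-1}(C_0)$. Then $x+sF$ meets $C$ if and only if $Qx+sF_0$ meets $C_0$. Thus $T=T_0\circ Q$, and $x$ has a projection if and only if $Qx$ does. Density follows because $Q$ is open. △

**Remark 5.3 (on lower regularity, feedback, and the geometry of the dynamics).**

**(i)** In Theorem 5.1 the function $T=\max\{f,0\}$ is semiconvex, so it is Fréchet subdifferentiable and lower regular at *every* point of $X$. The target is a sublevel set of a $C^{1,1}$ function with nonvanishing gradient. These properties together therefore cannot replace the rotundity assumption of [5, Theorem 3.3].

**(ii)** The optimal feedback inclusion

$$\dot x(s)\in\mathfrak J_F\big(-\nabla T(x(s))\big)$$

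has nonempty, convex, weakly compact values outside $C$. Yet it has no local absolutely continuous solution starting in $N\setminus C$. Indeed, $T$ would decrease at unit rate along such a solution, so its mean velocity would satisfy (2.2). This is a failure of Peano's theorem in the spirit of Godunov [8], produced here by a control system whose dynamics does not depend on the state.

**(iii)** By the results of [1] and [16] recalled in Section 1, the norm $\rho_F$ in Theorem 5.1 cannot be chosen Kadec, and it cannot be chosen Gâteaux smooth.

## 6 Existence of Minimal Time Projection via Analyticity

In this final section we show that analyticity of $T$ gives existence with no additional assumption on $F$. A function is *real analytic* on an open set if near each point $x$ its value at $x+h$ equals $\sum_nQ_n(h)$, where the $Q_n$ are continuous $n$-homogeneous polynomials with $\sum_n\|Q_n\|r^n<\infty$ for some $r>0$.

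**Theorem 6.1 (existence for analytic minimal time functions).** *Let $X$ be reflexive, and let $F$ and $C$ satisfy the standing assumptions. If $T$ is real analytic on $X\setminus C$, then $\Pi_C^F(x)\neq\emptyset$ for every $x\in X$. If in addition $F$ is strictly convex, then every $\Pi_C^F(x)$ is a singleton.*

**Proof.** We first show that each $x\notin C$ has an optimal velocity. For $a,b\in F$ put

$$D_{a,b}(\alpha,\beta):=T(x+\alpha a+\beta b)-T(x)+\alpha+\beta.$$

By (2.1), this function is nondecreasing in each real variable. By the polarization inequality, the symmetric multilinear form of $Q_n$ has norm at most $\exp(n)\|Q_n\|$. Since $F$ is bounded, there is $s\in(0,T(x))$ such that all the functions $D_{a,b}$ extend holomorphically, with a common bound, to the bidisc $|\alpha|,|\beta|<2s$.

Define the continuous function

$$\Delta(a):=T(x+sa)-T(x)+s\ge0,\qquad a\in F.$$

Its infimum is zero. Indeed, for $y\in C$ and $a=(y-x)/\rho_F(y-x)$ we have $\Delta(a)\le\rho_F(y-x)-T(x)$.

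We claim that for every $\eta>0$ there is $\eta'>0$ such that

$$\Delta(a)\le\eta',\ \ \Delta(b)\le\eta'\quad\Longrightarrow\quad\Delta\le\eta\ \text{ on }[a,b]. \tag{6.1}$$

Otherwise there are $a_k,b_k\in F$ with $\Delta(a_k)\to0$, $\Delta(b_k)\to0$ and $\max_{[a_k,b_k]}\Delta>\eta$. By Montel's theorem, a subsequence of $D_{a_k,b_k}$ converges locally uniformly to a holomorphic function $D$, which is nondecreasing in each real variable.

For $0\le\alpha\le s$ we have $0\le D_{a_k,b_k}(\alpha,0)\le\Delta(a_k)$, and similarly for the other variable. Hence $D$ vanishes on a segment of each axis, and by analyticity it vanishes on both axes. For real $\alpha\ge0\ge\beta$, monotonicity now gives

$$0=D(0,\beta)\le D(\alpha,\beta)\le D(\alpha,0)=0.$$

So $D\equiv0$. This is a contradiction, because

$$\Delta\big((1-\theta)a_k+\theta b_k\big)=D_{a_k,b_k}\big((1-\theta)s,\theta s\big),\qquad0\le\theta\le1.$$

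The claim is proved.

Choose $\eta_j\downarrow0$ so that (6.1) holds with $\eta=\eta_j$ and $\eta'=\eta_{j+1}$. Pick $v_j\in F$ with $\Delta(v_j)\le\eta_{j+1}$. For each $n$, downward induction on $j$ shows that $\Delta\le\eta_j$ on $\operatorname{co}\{v_j,\dots,v_n\}$. Hence $\Delta\le\eta_j$ on $\overline{\operatorname{co}}\{v_k\mid k\ge j\}$. These sets are nested and weakly compact, so they have a common point $v\in F$. Then $\Delta(v)=0$, and $v$ is an optimal velocity at $x$.

Now fix $\bar x\in X$ and consider the nonempty closed set

$$W:=\{z\in X\mid T(z)+\rho_F(z-\bar x)\le T(\bar x)\}.$$

Apply (2.3) to $T$ on $W$ with $\theta:=1/\sup_{v\in F}\|v\|$, and let $z\in W$ be the resulting point. If $z\notin C$, an optimal velocity at $z$ gives a point $z'=z+sv\in W$, different from $z$, with

$$T(z')=T(z)-s\le T(z)-\theta\|z'-z\|.$$

This contradicts (2.3). Hence $z\in C\cap W=\Pi_C^F(\bar x)$.

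Finally, let $\bar x\notin C$. By (2.1) and (2.2), each $y\in\Pi_C^F(\bar x)$ gives a point $(y-\bar x)/T(\bar x)$ at which $-\nabla T(\bar x)$ attains its maximum $1$ on $F$; cf. [5, Corollary 3.2]. If $F$ is strictly convex, there is only one such point. △

**Corollary 6.2 (characterization of reflexivity).** *A Banach space is reflexive if and only if, for all $F$ and $C$ satisfying the standing assumptions, real analyticity of $T$ outside $C$ implies that every state has a projection.*

**Proof.** One implication is Theorem 6.1. If $X$ is not reflexive, James' theorem provides a functional $x^*$ of norm one that does not attain its norm. Take $F=\mathbb B$ and $C=\{x\mid\langle x^*,x\rangle\ge1\}$. Then $T=1-x^*$ outside $C$, while $\Pi_C^F(0)=\emptyset$. △

**Remark 6.3 (open questions).** We do not know whether $C^2$ or $C^\infty$ regularity can replace analyticity in Theorem 6.1. We also do not know whether the dynamics in Theorem 5.1 can be strictly convex, or whether the set of unsolvable states there can have interior points.
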